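\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,array}

\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{A rounding argument for the non-existence of equilibria\\ in multi-objective normal form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-objective normal form game (MONFG), players receive payoff vectors and rank them by utility functions. Under the scalarised expected returns (SER) criterion, each player ranks the expectation of her payoff vector. R\u{a}dulescu, Mannion, Zhang, Roijers and Now\'e showed that a finite MONFG under SER can have neither a Nash equilibrium nor a multi-signal correlated equilibrium, while still having a single-signal correlated equilibrium. We give a simpler proof of this theorem for the same game and utility functions. By switching to a single action, one player can always make the imbalance between the two objectives at least $1$, and the other can always make it at most $1/2$. This one observation excludes both kinds of equilibrium, and also their approximate versions.
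\end{abstract}

\section{Introduction}
\label{sec:introduction}

Agents that share an environment often care about several quantities at once, such as time and cost. The utility-based approach \citep{roijers2013} models such an agent by a payoff vector and a function that turns the vector into a number. When play is random, the function may be applied inside the expectation, which gives the expected scalarised returns (ESR) criterion, or outside it, which gives the scalarised expected returns (SER) criterion.

Under ESR, a finite multi-objective normal form game (MONFG) is an ordinary finite game, so it has a Nash equilibrium (NE) by the theorem of \citet{nash1951}. The main result of \citet[Theorems 4.3--4.5]{radulescu2020} is that SER behaves differently. They define two versions of correlated equilibrium (CE) for this criterion. They then exhibit a game, the (Im)balancing act, that has no NE and no multi-signal CE but does have a single-signal CE. Each of the three claims receives a separate argument.

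This note makes the following contributions:
\begin{enumerate}
\item We prove both non-existence claims by one chain of inequalities. It uses one pure deviation per player, and needs no case distinction, convexity lemma or description of best responses.
\item We read off the single-signal CE from the same formula, without tabulating deviations.
\item We observe that the same two deviations exclude $\varepsilon$-equilibria for every $\varepsilon<1/2$, and that a small variation handles the game with two actions per player.
\end{enumerate}

Section~\ref{sec:background} fixes notation and Section~\ref{sec:related} reviews the earlier proofs. Section~\ref{sec:computing} defines the equilibria and proves the theorem, without relying on any outside result. Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Multi-Objective Normal-Form Games}

\begin{definition}[Multi-objective normal-form game]
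A finite MONFG with $n\ge2$ players and $d\ge2$ objectives gives each player $i$ a finite action set $A_i$ and a payoff function $\mathbf p_i\colon\mathcal A\to\mathbb R^d$, where $\mathcal A=A_1\times\dots\times A_n$.
\end{definition}

A \emph{correlated strategy} is a probability distribution $\sigma$ on $\mathcal A$. A \emph{mixed-strategy profile} $\pi=(\pi_1,\dots,\pi_n)$ is the special case in which the actions are independent and $a_i$ has distribution $\pi_i$. We write $\E_\sigma$ for the expectation over an action profile $\mathbf a=(a_i,a_{-i})$ drawn from $\sigma$.

\subsection{Utility Functions and Optimisation Criteria}

Each player $i$ has a utility function $u_i\colon\mathbb R^d\to\mathbb R$. Her value for $\sigma$ is
\[
u_i\big(\E_\sigma[\mathbf p_i(\mathbf a)]\big)\ \text{ under SER},
\qquad\qquad
\E_\sigma\big[u_i(\mathbf p_i(\mathbf a))\big]\ \text{ under ESR}.
\]
A linear $u_i$ commutes with expectation, so only non-linear utility functions can separate the two criteria.

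\section{Related Work}
\label{sec:related}

The closest work is \citet{radulescu2020}. The theorem, the equilibrium definitions and both games studied below are theirs. So are the insight that one player seeks imbalance while the other seeks balance, and the idea of recommending an extreme action to the first player and the middle action to the second. For NE they give a short verbal argument in two cases: player~1 improves on a balanced expected payoff, and player~2 improves on an imbalanced one by shifting probability between her actions. The second case does not carry over to multi-signal CE, where deviations are deterministic. For that concept they sketch another argument, in which player~1 must settle on an extreme action and player~2 then deviates. They verify their single-signal CE by computing nine conditional payoff vectors and their utilities.

\citet[Theorem 6]{ropke2022} give a two-action game with no NE, in which moreover all utility functions are strictly convex. Their proof uses three lemmas on quasiconvex functions to reduce the question to pure profiles, which are then ruled out. \citet[Proposition D.9]{lin2025} adapt that example, and finish with a cycle of profitable deviations through the pure profiles. These two results concern NE only. Outside the multi-objective literature, it was already known that NE can fail to exist when players do not maximise expected utility \citep{crawford1990,fiat2010}.

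The ingredients of our proof are classical. A zero-sum game has no saddle point if its lower value is less than its upper value. The squared-distance game, to which the (Im)balancing act reduces, is a standard example among convex games on the square; see \citet{karlin1959} for that theory. MONFGs are treated as continuous games by \citet{ropke2022,ropke2023}. Testing a correlated strategy only against deviations that ignore the signal goes back to \citet{moulin1978}. What we add is the choice of deviations. In particular, player~2 \emph{rounds} her ideal reply to a pure action. This makes the reply available under both solution concepts, and removes any need to decide who deviates or whether a player would mix.

\section{Computing Equilibria in MONFGs}
\label{sec:computing}

We recall the solution concepts in Section~\ref{sec:definitions}, prove the theorem in Section~\ref{sec:theory}, and treat the two-action game in Section~\ref{sec:additional}.

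\subsection{Definitions}
\label{sec:definitions}

The three definitions are those of \citet{radulescu2020}, in the notation above.

\begin{definition}[Nash equilibrium under SER]
A mixed-strategy profile $\pi$ is an NE if, for each player $i$ and each mixed strategy $\pi_i'$,
\[
u_i\big(\E_\pi[\mathbf p_i(\mathbf a)]\big)\ \ge\ u_i\big(\E_{(\pi_i',\pi_{-i})}[\mathbf p_i(\mathbf a)]\big).
\]
\end{definition}

In a CE, a mediator draws $\mathbf a$ from $\sigma$ and privately recommends $a_i$ to player $i$. She may evaluate her payoff conditionally on this recommendation, or on average over all recommendations.

\begin{definition}[Single-signal CE under SER]
A correlated strategy $\sigma$ is a single-signal CE if, for each player $i$, each action $r$ recommended to her with positive probability, and each $b\in A_i$,
\[
u_i\big(\E_\sigma[\mathbf p_i(r,a_{-i})\mid a_i=r]\big)\ \ge\ u_i\big(\E_\sigma[\mathbf p_i(b,a_{-i})\mid a_i=r]\big).
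\]
\end{definition}

\begin{definition}[Multi-signal CE under SER]
A correlated strategy $\sigma$ is a multi-signal CE if, for each player $i$ and each map $\delta_i\colon A_i\to A_i$,
\[
u_i\big(\E_\sigma[\mathbf p_i(\mathbf a)]\big)\ \ge\ u_i\big(\E_\sigma[\mathbf p_i(\delta_i(a_i),a_{-i})]\big).
\]
\end{definition}

\subsection{Theoretical Considerations}
\label{sec:theory}

In the (Im)balancing act game, both players receive the vector shown in Table~\ref{table:game}. Player~1 chooses the row and player~2 the column. Their utility functions are
\[
u_1(s,t)=s^2+t^2,\qquad u_2(s,t)=st.
\]
We identify the actions $L,M,R$ with the numbers $1,0,-1$, so that the payoff vector is $(2+a_1+a_2,\ 2-a_1-a_2)$.

\begin{table}[ht]
\centering
\setlength{\extrarowheight}{2pt}
\begin{tabular}{l|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$L=1$} & \multicolumn{1}{c}{$M=0$} & \multicolumn{1}{c}{$R=-1$}\\ \cline{2-4}
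$L=1$  & $(4,0)$ & $(3,1)$ & $(2,2)$\\ \cline{2-4}
$M=0$  & $(3,1)$ & $(2,2)$ & $(1,3)$\\ \cline{2-4}
$R=-1$ & $(2,2)$ & $(1,3)$ & $(0,4)$\\ \cline{2-4}
\end{tabular}
\caption{The (Im)balancing act game of \citet{radulescu2020}, with numerical action labels.}
\label{table:game}
\end{table}

\begin{theorem}[\citealp{radulescu2020}]
\label{th:main}
There is a finite MONFG that, under SER, has no Nash equilibrium and no multi-signal correlated equilibrium, but has a single-signal correlated equilibrium. The (Im)balancing act is such a game.
\end{theorem}

\begin{proof}
For any distribution of $(a_1,a_2)$, put $x=\E a_1$, $y=\E a_2$ and $m=x+y$. The expected payoff is $(2+m,2-m)$, so the utilities are
\begin{equation}
\label{eqn:utilities}
u_1=8+2m^2,\qquad u_2=4-m^2.
\end{equation}
Thus player~1 maximises the \emph{imbalance} $|m|$ and player~2 minimises it.

In an NE or a multi-signal CE, no player gains by switching to a fixed action (take $\pi_i'$ pure, or $\delta_i$ constant). Such a switch leaves the other player's mean unchanged. Let player~1 try $b\in\{1,-1\}$ with $by\ge0$, and let player~2 try an integer $c$ nearest to $-x$, which is an action since $|x|\le1$. As neither gains,
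\begin{equation}
\label{eqn:chain}
1\ \le\ |b+y|\ \le\ |x+y|\ \le\ |x+c|\ \le\ \tfrac12 ,
\end{equation}
a contradiction.

Now recommend $(1,0)$ and $(-1,0)$ with probability $\frac12$ each. Given either signal, player~1 obtains $|m|=1$, the most possible against $a_2=0$. Given her only signal, player~2 obtains $|m|=0$, the least possible. This is a single-signal CE.
\end{proof}

The proof is complete. The remaining observations are by-products.

\subsubsection*{Approximate equilibria}
Starting from any correlated strategy, the switch to $b$ gives player~1 a utility of at least $10$, and the switch to $c$ gives player~2 at least $\frac{15}{4}$. Before either switch, $u_1+2u_2=16$ by Eqn.~\eqref{eqn:utilities}. The two gains therefore satisfy
\[
g_1+2g_2\ \ge\ 10+\tfrac{15}{2}-16\ =\ \tfrac32 ,
\]
so one of them is at least $\frac12$. Hence NE and multi-signal CE still fail to exist if the players disregard gains of up to $\varepsilon<\frac12$, even when only switches to a fixed action are allowed.

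\subsubsection*{The original signal}
Every distribution on $\{(1,0),(-1,0)\}$ with $|x|\le\frac12$ is a single-signal CE. The argument for player~1 is unchanged, and for player~2 the action $0$ is nearest to $-x$. Taking $x=\frac12$ gives the probabilities $0.75$ and $0.25$ used by \citet{radulescu2020}.

\subsubsection*{Comparison with ESR}
The distribution at the end of the proof is a mixed-strategy profile, and \citet{radulescu2020} note that it is an NE under ESR. Indeed, ESR replaces $m^2$ in Eqn.~\eqref{eqn:utilities} by $\E[(a_1+a_2)^2]$. Against $a_2=0$, player~1 already attains the maximum $1$. Any mixed strategy of player~2 gives $1+\E[a_2^2]$, which is least at $a_2=0$. The set of Nash equilibria of this game is thus non-empty under ESR and empty under SER.

\subsection{An Additional Game for SER Analysis}
\label{sec:additional}

\citet{radulescu2020} also consider the game with $M$ deleted for both players, where they argue non-existence by analogy. Player~2 can no longer round to within $\frac12$, but the same chain works if we keep its end terms exact.

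\begin{theorem}
Under SER, the (Im)balancing act game without action $M$ has no Nash equilibrium and no multi-signal correlated equilibrium. The uniform distribution on its four action profiles is a single-signal correlated equilibrium.
\end{theorem}

\begin{proof}
Choose $b,c\in\{1,-1\}$ with $by\ge0$ and $cx\le0$. In an NE or a multi-signal CE, the two middle inequalities of Eqn.~\eqref{eqn:chain} hold as before, and now read
\[
1+|y|\ \le\ |x+y|\ \le\ 1-|x|.
\]
The outer terms force $x=y=0$, and the first inequality becomes $1\le0$.

Under the uniform distribution, the opponent's action has conditional mean $0$ given any recommendation. Both actions then yield $|m|=1$, so no player gains by deviating.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have reproved the theorem of \citet{radulescu2020} for its original game. Under SER the players have opposite preferences over one number, the imbalance. One of them can always raise it to at least $1$, and the other can always lower it to at most $\frac12$. Both do so with a fixed action, which is why Nash equilibria and multi-signal correlated equilibria are excluded by the same line.

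The argument uses a special feature of the example: the payoff is a sum of one term per player, so its expectation depends only on the marginal distributions. It does not characterise the MONFGs in which these equilibria exist. Finding equally simple tests for games in which correlation changes the expected payoff would be a natural next step.

\end{document}
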